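# A Direct Proof Of The Hardness Of Wireless Throughput Under The Protocol Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much machinery does it take to show that the optimal throughput of a multi-hop wireless network is hard to compute? Jain, Padhye, Padmanabhan and Qiu stated that, under the protocol interference model, it is NP-hard both to find and to approximate. Their reduction prescribes the conflicts between links freely, whereas their model derives conflicts from positions in the plane.

We prove the theorem in the planar model by one reduction from Clique. A single formula places every node, and no gadgets or graph drawings are needed. For $N$ identical nodes with unit-capacity links and any fixed $\delta>0$, approximation within $1+N^{-\delta}$ is NP-hard. A separate argument shows that this cannot be raised to a constant factor in that model unless NP has quasi-polynomial time algorithms. When interference is given by arbitrary lists, the original reduction gives the factor $N^{1-\delta}$, and we include it for completeness.

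**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Theory, Algorithms

**Keywords:** Throughput, Protocol model, Conflict graph, NP-hardness

## 1. INTRODUCTION

Nearby wireless links cannot all be active at once, so the throughput of a network depends on scheduling as well as routing. Jain et al. [8] expressed this as a flow problem constrained by a *conflict graph*. Their Theorem 1 says that, for a given network with given sources and destinations, the optimal throughput under the protocol model is NP-hard to find and to approximate.

The difficulty in this theorem is geometric. If any graph may serve as the conflict graph, the maximum independent set problem is a special case. In the protocol model, however, conflicts are determined by distances, so a hard instance must be laid out in the plane. The standard ways of doing this use either crossover gadgets and grid drawings, or gadgets that simulate an equality by several inequalities.

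Our observation is that the protocol model tests equality by itself. Two links are compatible only if *each* sender is far from the other link's receiver, which gives two inequalities. When the ends of every link are placed symmetrically about a grid point, these inequalities can be made to read $a\le a'$ and $a\ge a'$. The reduction then takes about a page. The only outside fact it uses is that Clique is NP-hard.

The statement in [8] names no approximation factor, so we also determine how much can be claimed. For single-channel networks in the plane with multipath routing, we obtain $1+N^{-\delta}$ and show that this is essentially optimal under a standard complexity assumption. For interference given by lists, we recover the factor $N^{1-\delta}$ that the argument of [8] yields. We claim no simplification of that case.

Section 2 reviews earlier proofs. Section 3 defines the model and states the theorems. Section 4 gives an example, a comparison and the limitations, and Section 5 concludes. The complete hardness proof is in Appendix A and does not depend on Appendix B.

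## 2. RELATED WORK

Jain et al. [8] adapt the protocol model of Gupta and Kumar [6]. To prove hardness, they join two nodes by one link for each vertex of a graph $G$ and declare $G$ to be the conflict graph. This is valid when conflicts are a free part of the input. In their planar model, however, links with a common endpoint always conflict. The multi-radio interpretation they offer, in which links conflict when they share a channel, yields only disjoint unions of cliques. They themselves ask whether realistic networks might be easier.

Wan [15] is the closest earlier work. He proves that maximum multiflow is NP-hard for nodes with known positions and uniform ranges. He also gives a polynomial-time approximation scheme when interference ranges exceed communication ranges by a fixed factor. Hardness in the plane is therefore known, and our contribution is the proof. Sharma et al. [14] find a similar contrast between general and geometric networks for $K$-hop interference.

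Clark et al. [3] give the classical hardness proof for independent sets in unit disk graphs. It starts from a problem already known to be hard on planar graphs of bounded degree, draws the graph on a grid, and replaces its edges by chains of disks. We use none of these steps.

Marx [12] introduced the tiling problem now called Grid Tiling. Our $k\times k$ array of labels is the standard encoding of Clique in that problem, and representing a label by a small offset from a grid point is also standard [4, Chapter 14]. Two neighboring unit disks enforce only one inequality, so that route passes through a further problem, Grid Tiling with $\le$. The recent framework of Cáceres et al. [2] retains such a step. Our symmetric placement removes it.

Our approximation algorithm uses the recursive separator method of Adamaszek and Wiese [1], which Mustafa et al. [13] applied to covering by disks and halfspaces. It also uses the ellipsoid method with approximate separation, as in Jansen [9].

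In summary, the encoding of Clique and the algorithmic tools are borrowed. The part of the hardness proof that we have not seen elsewhere is the use of the two directions of interference to enforce equality.

## 3. HARDNESS OF COMPUTING OPTIMAL THROUGHPUT

### 3.1 Background and Terminology

A network has $N$ nodes sharing one channel, and a list of source-destination pairs. There is a directed *link* from $u$ to $v\ne u$ whenever $u$ *reaches* $v$. Each link $l$ has a capacity $Cap_l>0$. Two distinct links *conflict* if the sender of either one *disturbs* the receiver of the other. All numerical inputs are rational.

**Disk Model:** This is the protocol model of [8, Sections 3.1 and 3.2.1]. Nodes are points in the plane, and node $u$ has ranges $R_u\le R'_u$. It reaches the nodes within distance $R_u$ and disturbs those within distance $R'_u$.

**List Model:** This is the extension to directional antennas in [8, Section 3.5]. The input lists the nodes that each node reaches and the nodes that it disturbs. Every node disturbs itself and all the nodes it reaches.

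A set of links is *independent* if no two of them conflict. A *schedule* activates each independent set $I$ for a fraction $\lambda_I\ge0$ of the time, where $\sum_I\lambda_I\le1$. A *routing* sends flow $x_P\ge0$ along each simple path $P$ from a source to its own destination. The *optimal throughput* $D$ is the maximum of $\sum_P x_P$ over all schedules and routings such that

$$\sum_{P\ni l}x_P\ \le\ Cap_l\sum_{I\ni l}\lambda_I\qquad\text{for every link } l. \tag{1}$$

To *approximate $D$ within a factor $\rho$* is to output a number in $[D/\rho,\,D]$.

### 3.2 Hardness Result

**Theorem 1.** *Fix $\delta\in(0,1)$.*

*(a) In the disk model, it is NP-hard to find $D$, and NP-hard to approximate it within $1+N^{-\delta}$. This holds even if all capacities are 1 and all nodes have the same ranges $R$ and $R'=2R$.*

*(b) In the list model, it is NP-hard to approximate $D$ within $N^{1-\delta}$, even if all capacities are 1.*

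For part (a), we group the nodes into $k^2$ small cells, each of which can have only one active link at a time. All cells can deliver traffic in one hop simultaneously if and only if a given graph has a clique of size $k$. The proof is in Appendix A.

### 3.3 Limits on Hardness in the Plane

The difference between the two factors in Theorem 1 is inherent in the models.

**Theorem 2.** *In the disk model, with arbitrary capacities and ranges $R_u\le R'_u$, and for any $\varepsilon\in(0,1)$, $D$ can be approximated within $1+\varepsilon$ in time $2^{(\varepsilon^{-1}\log N)^{O(1)}}$ times a polynomial in the input length.*

Appendix B contains the proof. It follows that if some constant factor greater than 1 were NP-hard in the disk model, then NP would have quasi-polynomial time algorithms. If a factor $1+N^{-o(1)}$ were NP-hard, then every problem in NP could be solved in time $2^{O(n^\beta)}$ for every $\beta>0$, contrary to the Exponential Time Hypothesis.

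## 4. DISCUSSION

### 4.1 A Simple Topology

We illustrate the equality test on two neighboring cells, centered at $(40,40)$ and $(80,40)$, with $R'=39.5$. A link with label $(a,b)$ has its ends at offsets $\pm(a,b)$ from the center of its cell. The sender takes the plus sign in the left cell and the minus sign in the right cell.

| Left label | Right label | Left sender to right receiver | Right sender to left receiver | Conflict |
|---|---|---|---|---|
| (1,1) | (1,2) | $\sqrt{1601}$ | $\sqrt{1601}$ | no |
| (1,1) | (2,1) | 41 | 39 | yes |
| (2,2) | (1,2) | 39 | 41 | yes |
| (2,2) | (2,1) | $\sqrt{1601}$ | $\sqrt{1601}$ | no |

**Table 1: The links conflict exactly when the first entries of their labels differ.**

### 4.2 Comparison of Proofs

Table 2 lists what must be proved to get from a classical NP-hard graph problem to a network in the plane.

| Route | Steps |
|---|---|
| Planar graphs [3] | Remove crossings; reduce degrees; draw on a grid; build chains of disks; turn disks into links |
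| Grid Tiling [4, 12] | Label a grid; replace equalities by inequality gadgets; place disks; turn disks into links |
| Appendix A | Label a grid; place links |

**Table 2: Routes to hardness in the disk model.**

### 4.3 Discussion of Limitations

First, our simplification concerns the disk model, which is the model in which [8] states the theorem. For freely prescribed conflicts the original reduction is already immediate, and we do not shorten it.

Second, our account of [15] is from memory, as its text was not available to us. Table 2 compares our proof with the two standard routes, and is not a line-by-line comparison with that paper.

Finally, the construction uses many source-destination pairs and an interference range larger than the communication range. The theorem of [8] allows both. We make no claim about a single pair in the plane, the bidirectional 802.11 rule, or the physical model.

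## 5. CONCLUSION AND FUTURE WORK

The conflict rule of the protocol model contains two distance tests, and together they can check an equality. This gives a direct reduction from Clique to optimal throughput in the plane. Under the Exponential Time Hypothesis, the resulting approximation factor is essentially the best obtainable. A natural next question is whether Theorem 2 can be improved to polynomial time for each fixed $\varepsilon$, with no assumption on the ranges beyond $R_u\le R'_u$.

# APPENDIX

## A. PROOF OF THEOREM 1

### A.1 The Disk Model

Let $G$ be a simple graph on $\{1,\dots,n\}$, and let $2\le k\le n$. Deciding whether $G$ has a clique of size $k$ is NP-hard [10].

**The network.** Put $L=10n^2$, $R'=L-\frac12$ and $R=R'/2$, and let all capacities be 1. For $1\le i,j\le k$, the *labels* of *cell* $(i,j)$ are the ordered pairs of vertices $(a,b)$ such that

- $a=b$, if $i=j$;
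- $ab$ is an edge of $G$, if $i\ne j$.

For each label of each cell, create a source (plus sign) and its destination (minus sign) at

$$(iL,\,jL)\ \pm\ (-1)^{i+j}(a,b).$$

Call the link from a source to its own destination *direct*. Call cells $(i,j)$ and $(i',j')$ *adjacent* if $|i-i'|+|j-j'|=1$.

Every node is within $1.5n$ of the center $(iL,jL)$ of its cell. Since $3n<R<L-3n$, the links are exactly the ordered pairs of distinct nodes in a common cell, and any two links in one cell conflict. Since $R'<\sqrt2L-3n$, links in distinct non-adjacent cells never conflict.

**Adjacent cells test equality.** Take direct links with labels $(a,b)$ in cell $(i,j)$ and $(a',b')$ in cell $(i+1,j)$. The two cells have opposite signs $(-1)^{i+j}$. Hence the two distances from the sender of one link to the receiver of the other are the lengths of

$$(L,0)\pm(a'-a,\ b'-b).$$

If $a=a'$, both lengths are at least $L>R'$. Otherwise one of them has square at most $(L-1)^2+n^2<(L-\frac12)^2$. So the links are compatible exactly when $a=a'$. In the same way, direct links in cells $(i,j)$ and $(i,j+1)$ are compatible exactly when $b=b'$.

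**A clique gives $D\ge k^2$.** Let $v_1,\dots,v_k$ be a clique. In each cell $(i,j)$, choose the direct link with label $(v_j,v_i)$. These $k^2$ links are independent, so we can keep them active all the time.

**Without a clique, $D\le k^2-\frac12$.** Suppose that $k^2$ direct links were independent. There would be one in each cell, and by the equality test the label in cell $(i,j)$ would have the form $(a_j,b_i)$. The diagonal cells give $a_i=b_i$. The other cells then show that $a_ja_i$ is an edge whenever $i\ne j$, so $G$ would have a clique of size $k$.

Now give each direct link the price 2 and every other link the price 1. An independent set has at most $k^2$ links, of which at most $k^2-1$ are direct, so it costs at most $2k^2-1$. A path from a source to its destination is a direct link or has at least two links, so it costs at least 2. Multiplying (1) by the prices and summing over the links gives $2D\le 2k^2-1$.

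The network has at most $2k^2n^2$ nodes, with integer coordinates of size $O(kn^2)$. Hence finding $D$ is NP-hard.

**Approximation.** Take $m=(2k^2)^{\lceil1/\delta\rceil}$ copies of the network, shifted horizontally by successive multiples of $(k+1)L$. No link or conflict joins different copies, so the optimal throughput is $mD$. The new network has polynomial size and $N\ge m$ nodes, so $N^{-\delta}\le 1/(2k^2)$. If $G$ has a clique of size $k$, an approximation within $1+N^{-\delta}$ is at least

$$\frac{mk^2}{1+1/(2k^2)}\ >\ m\left(k^2-\tfrac12\right).$$

Otherwise it is at most $m(k^2-\frac12)$. Such an approximation therefore decides Clique. ∎

### A.2 The List Model

This is the reduction of [8], with separate endpoints for each link. For each vertex $v$ of an $n$-vertex graph $G$, create a source $s_v$ and its destination $t_v$. Node $s_v$ reaches only $t_v$. It disturbs itself, $t_v$, and $t_u$ for each neighbor $u$ of $v$. A destination reaches no other node and disturbs only itself.

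With unit capacities, every path is a single link and the conflict graph is $G$. Summing (1) shows that $D$ is at most the independence number $\alpha(G)$, and activating a largest independent set attains this value.

For every fixed $\beta>0$, it is NP-hard to approximate $\alpha(G)$ within $n^{1-\beta}$ [16]. Since $N^{1-\delta}=(2n)^{1-\delta}\le n^{1-\delta/2}$ for large $n$, part (b) follows. ∎

## B. PROOF OF THEOREM 2

This appendix serves only to show that Theorem 1(a) cannot be substantially strengthened. It uses three standard results.

- **Nets [7].** For $0<\eta<\frac12$, every nonempty finite weighted point set in $\mathbb R^3$ has a nonempty subset of size at most $r=O(\eta^{-1}\log\eta^{-1})$ that meets every open halfspace holding more than an $\eta$ fraction of the weight.
- **Separators [11].** The vertices of a $p$-vertex planar graph with nonnegative vertex weights can be partitioned into $A,B,X$ so that no edge joins $A$ to $B$, each of $A$ and $B$ has at most $2/3$ of the weight, and $|X|\le\sqrt{8p}$.
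- **Ellipsoid method [5, Chapter 6].** Given a separation oracle for a system of rational linear inequalities, one can find a solution or report that none exists. The time and the number of oracle calls are polynomial in the dimension and in a given bound on the encoding length of each inequality.

Assume $\varepsilon\le\frac16$. We obtain the factor $(1+\varepsilon)/(1-2\varepsilon)$, and the theorem follows on replacing $\varepsilon$ by $\varepsilon/6$.

### B.1 A Planar Graph That Captures Conflicts

For a link $l$ with sender $u$, define the affine function
$$h_l(y)=2\langle u,y\rangle-|u|^2+(R'_u)^2.$$
Then $u$ disturbs a node at $y$ exactly when $h_l(y)\ge|y|^2$.

Fix a triangle containing all the nodes. For a nonempty independent set $S$, put $\varphi=\max_{l\in S}h_l$. The region above the graph of $\varphi$ over the triangle is a polyhedron with at most $|S|+3$ facets. Project its lower faces to the plane and triangulate them by diagonals. This gives a plane graph $H_S$ with $O(|S|)$ vertices, and $\varphi$ is affine on each of its triangles.

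Call a link *free* if it is not in $S$ and conflicts with no member of $S$. For a free link $l$, let $V_l$ be the set of vertices of $H_S$ at which $h_l>\varphi$.

**(i)** *$V_l$ is nonempty. If free links $l$ and $l'$ conflict, then some triangle has a corner in $V_l$ and a corner in $V_{l'}$.*

Let $q$ be the receiver of $l$. Then $\varphi(q)<|q|^2\le h_l(q)$, so every triangle containing $q$ has a corner in $V_l$. For the second claim, we may assume by symmetry that the sender of $l'$ disturbs $q$. The same inequalities then hold for $h_{l'}$.

**(ii)** *$V_l$ induces a connected subgraph of $H_S$.*

The function $h_l-\varphi$ is concave, so it is positive on the segment between any two vertices of $V_l$. List in order the vertices, edges and triangles whose relative interiors the segment meets. Each has a corner in $V_l$. Of two consecutive ones, one contains the other, so these corners are equal or adjacent.

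### B.2 Finding a Heavy Independent Set

Given nonnegative link weights $w$, we find an independent set with at least $1-2\varepsilon$ times the maximum weight. We may assume that some weight is positive. Scale the largest weight to $N^2/\varepsilon$ and round all weights down to integers. There are fewer than $N^2$ links, so this loses at most an $\varepsilon$ fraction of the optimum. The total weight is now less than $(3/2)^d$ for some integer $d=O(\log(N/\varepsilon))$.

Put $\eta=c(\varepsilon/d)^3$ for a small constant $c>0$, and let $r$ be the corresponding net size. For a set $Q$ of links, define $F(Q,0)=\emptyset$. To compute $F(Q,t)$ for $t\ge1$:

1. Try every nonempty independent $S\subseteq Q$ with $|S|\le r$, and every pair of disjoint vertex sets $A,B$ of $H_S$ with no edge between them.
2. Let $Q_A$ consist of the free links $l\in Q$ with $V_l\subseteq A$, and define $Q_B$ likewise.
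3. Return the heaviest of the sets $S\cup F(Q_A,t-1)\cup F(Q_B,t-1)$, or $\emptyset$ if $Q$ is empty.

By (i) and induction, each of these unions is disjoint and independent. We claim that
$$w(F(Q,t))\ge(1-\varepsilon/d)^t\,w(I)$$
for every independent $I\subseteq Q$ with $w(I)<(3/2)^t$.

This is trivial when $w(I)=0$, which covers $t=0$. Otherwise, represent each $l\in I$ by the three coefficients of $h_l$, and let $S\subseteq I$ be a net. For a vertex $v$ of $H_S$, the condition $h_l(v)>\varphi(v)$ defines an open halfspace of coefficient vectors that misses $S$. Hence the links $l\in I\setminus S$ with $v\in V_l$ weigh at most $\eta\,w(I)$ in total.

All links of $I\setminus S$ are free. Place the weight of each such link $l$ on one vertex of $V_l$, and take a separator partition $A,B,X$. If $c$ is small enough, the links of $I\setminus S$ whose sets $V_l$ meet $X$ weigh at most
$$|X|\,\eta\,w(I)=O\!\left(\sqrt{\eta\log\eta^{-1}}\right)w(I)\le(\varepsilon/d)\,w(I).$$
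By (ii), every other link of $I\setminus S$ lies in $Q_A$ or $Q_B$. Each of $I\cap Q_A$ and $I\cap Q_B$ weighs at most $\frac23w(I)<(3/2)^{t-1}$. Applying the induction hypothesis to these two sets proves the claim.

With $Q$ the set of all links and $t=d$, we obtain at least $(1-\varepsilon)^2\ge1-2\varepsilon$ times the original optimum. Each call makes $N^{O(r)}$ recursive calls, so there are $N^{O(rd)}=2^{(\varepsilon^{-1}\log N)^{O(1)}}$ calls in all.

### B.3 From Independent Sets to Throughput

By linear programming duality, $D\le z$ exactly when there are weights $w\ge0$ with

$$\sum_{l\in P}\frac{w_l}{Cap_l}\ge1\ \text{ for every source-destination path }P,\qquad w(I)\le z\ \text{ for every independent }I.$$

Run the ellipsoid method on this system. At each query, check nonnegativity directly and check the path constraints by computing shortest paths. Then check $w(I)\le z$ for the single set $I$ found in Section B.2. Return a violated constraint if one is found, and otherwise stop the run.

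Every constraint returned belongs to the system, so a report of infeasibility proves $D>z$. In the remaining case we hold a vector $w$ that passes all the checks. Every independent set then weighs at most $z/(1-2\varepsilon)$, which proves $D\le z/(1-2\varepsilon)$.

If no source has a path to its destination, then $D=0$. Otherwise $D$ lies between $z_0=\min_l Cap_l/N$ and $z_1=\sum_l Cap_l$. Bisection with the above test maintains $z_0\le D\le z_1/(1-2\varepsilon)$, and reaches $z_1\le(1+\varepsilon)z_0$ in polynomially many steps. At that point $z_0$ approximates $D$ within $(1+\varepsilon)/(1-2\varepsilon)$. ∎
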